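# On the Global Stability of Multiagent Nonlinear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when a network of agents, communicating once per sample, can track a nonlinear and possibly unstable system. Each agent applies Bayes' rule and takes a geometric average of its neighbours' beliefs. For bi-Lipschitz dynamics and Lipschitz sensors, this filter is shown to be globally stable in the mean square sense whenever any protocol is robustly stable. The exact condition is detectability from every $k$-hop neighbourhood, for some $k$. The error bound does not depend on the size of the network, and it needs no spectral gap and no smallness of the noise or initial error. The discrepancy from the optimal centralised filter is bounded, uniformly in time, by a multiple of the distance between the combination matrix and exact averaging. Examples show that averaging estimates can fail for every choice of gains, and that averaging beliefs can fail when the dynamics are not invertible.

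**Keywords:** Multiagent systems, nonlinear filtering, logarithmic opinion pool, detectability, federated filtering.

## 1. Introduction

A network that communicates once per sample cannot reproduce a fusion centre, since the state moves on while information is in transit. For linear systems, it can still inherit the stability of the centralised filter [2–4]. Talebi and Mandic [1] asked whether this remains true for nonlinear systems. Their linearised analysis leads to two principles. First, an agent should be stable when whatever it cannot observe is observed within $k$ hops. Second, the discrepancy from the centralised filter should be governed by how far the fusion step is from exact averaging.

The standard Bayesian approach to this problem fuses beliefs by geometric averaging. Battistelli and Chisci proved its stability for linear systems [3]. They also treated its extended Kalman approximation, for sufficiently small noise and initial errors [5]. Kayaalp *et al.* [6] bounded its divergence from the centralised filter on a finite state space, assuming bounded log-likelihoods and a strictly contracting transition kernel. Guarantees for related recursions require slowly varying likelihoods [7], or a number of communication rounds per sample that grows with the time horizon [8]. None of these results gives global stability for an unstable nonlinear state under Gaussian noise.

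This article proves global forms of both principles. Theorem 1 establishes stability of the geometrically fused filter. Theorem 2 shows that its $k$-hop hypothesis is necessary for every protocol, and Theorem 3 bounds the discrepancy for all time.

***Nomenclature:*** Bold symbols denote matrices and vectors indexed by agents. Inequalities between them hold entrywise.

| Symbol | Meaning |
|---|---|
| $N$ | number of agents |
| $\mathcal N_i$ | agents that transmit to agent $i$, including $i$ |
| $\mathcal N_i^k$ | agents from which $i$ is reached in at most $k$ hops |
| $\mathbf 1$, $\mathbf J$ | vector of ones, and $N\times N$ matrix with all entries $1/N$ |
| $\lVert\cdot\rVert$ | Euclidean norm (Frobenius norm for matrices) |
| $f^t$ | $t$-fold iterate of $f$ |
| $\mathsf E$ | expectation over the initial state and the noise |
| $\mathbb E$ | expectation over auxiliary variables, with the data fixed |

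### 1.1. Problem Formulation

The state $x_n\in\mathbb R^d$ and the observations of agent $i$ obey

$$x_{n+1}=f(x_n)+v_n,\qquad y_{i,n}=h_i(x_n)+w_{i,n},\qquad n\ge0. \tag{1}$$

Agent $i$ starts from a guess $\bar x_i$ of $x_0$.

**Assumption 1:** The map $f$ is a bijection, and $f$, $f^{-1}$ and all $h_i$ are $L$-Lipschitz, where $L\ge1$.

The condition on $f$ holds for every sampled flow of a globally Lipschitz vector field, however unstable.

### 1.2. From Centralised to Federated Filtering

Fix design parameters $\sigma,\gamma>0$. Let $q$ be the zero-mean Gaussian density on $\mathbb R^d$ with covariance $\sigma^2I$, and put

$$g_{j,n}(z)=\frac{\gamma}{2\sigma^2}\|y_{j,n}-h_j(z)\|^2 .$$

Suppose for the moment that $\gamma=N$ and that the noises are independent and Gaussian with covariance $\sigma^2I$. The optimal centralised filter then turns its predicted density $s_n$ into the posterior

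$$p_n\propto\prod_{j}\big(s_n\,e^{-g_{j,n}}\big)^{1/N}.$$

Each factor is a local update, and the product is a fusion step. This is the counterpart for densities of the federated decomposition in [1].

### 1.3. From Federated to Distributed Filtering

**Assumption 2:** The combination matrix $\mathbf C=[c_{ij}]$ is row-stochastic, with $c_{ij}\ge c_0>0$ for $j\in\mathcal N_i$ and $c_{ij}=0$ otherwise.

Replacing $\mathbf J$ by $\mathbf C$ gives the *pooled filter*. It starts from $s_{i,0}=q(\cdot-\bar x_i)$ and iterates

$$
\begin{aligned}
p_{i,n}(z)&=\frac1{Z_{i,n}}\prod_j\big(s_{j,n}(z)\,e^{-g_{j,n}(z)}\big)^{c_{ij}},\\
s_{i,n+1}(x)&=\int q\big(x-f(z)\big)\,p_{i,n}(z)\,dz ,
\end{aligned}\tag{2}
$$

where $Z_{i,n}$ normalises $p_{i,n}$. The estimate $\hat x_{i,n}$ is the mean of $p_{i,n}$.

**Remark 1:** Recursion (2) is the single-round consensus on posteriors of [3], and the diffusion strategy of [6]. An agent needs no knowledge of the other agents' sensors, or of the network beyond its neighbours.

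## 2. Stability and Performance Discrepancy

Write $\xi_t=f^t(\xi_0)$ and $\xi_t'=f^t(\xi_0')$ for two noise-free trajectories.

**Assumption 3 ($k$-hop detectability):** There are $k\ge1$, $\theta\in[0,1)$ and $\Gamma,b\ge0$ such that, for every agent $i$ and all $\xi_0,\xi_0'$,

$$\|\xi_k-\xi_k'\|^2\le\theta\|\xi_0-\xi_0'\|^2+\Gamma\sum_{t<k}\sum_{j\in\mathcal N_i^k}\|h_j(\xi_t)-h_j(\xi_t')\|^2+b^2. \tag{3}$$

This is a finite-horizon form of incremental detectability [9]. On a strongly connected network, it suffices that (3) holds with the sum taken over all agents, since the inequality can be iterated until $k$ exceeds the diameter. The slack $b$ admits bounded perturbations of detectable linear models, which may have multimodal posteriors.

**Lemma 1:** Let $f$ be $L$-Lipschitz and let Assumptions 2 and 3 hold. There are $\tau$ and $\Gamma'$, depending only on $L,k,\theta,\Gamma,c_0$, such that for every $i$,

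$$\|\xi_\tau-\xi_\tau'\|^2\le\tfrac18\|\xi_0-\xi_0'\|^2+\Gamma'\Big(b^2+\sum_{t<\tau}\sum_j[\mathbf C^{\tau-t}]_{ij}\|h_j(\xi_t)-h_j(\xi_t')\|^2\Big). \tag{4}$$

*Proof of Lemma 1:* Given in SM-1.

### 2.1. The Case of Distributed Filtering

**Theorem 1:** Let Assumptions 1–3 hold. There are $K<\infty$ and $\rho\in(0,1)$, depending only on $d,L,k,\theta,\Gamma,c_0,\gamma$, with the following property. Suppose that $\mathsf E\|x_0-\bar x_j\|^2\le\mu$, and that $\mathsf E\|v_n\|^2$ and $\mathsf E\|w_{j,n}\|^2$ are at most $\sigma_*^2$, for all $j,n$. Then, for all $i,n$,

$$\mathsf E\|x_n-\hat x_{i,n}\|^2\le\mathsf E\int\|z-x_n\|^2p_{i,n}(z)\,dz\le K\big(\rho^n\mu+\sigma^2+\sigma_*^2+b^2\big). \tag{5}$$

*Proof of Theorem 1:* Given in SM-2.

**Remark 2:** The noise need not be Gaussian, independent or matched to $\sigma$. For fixed $\gamma$, the constants do not involve $N$.

**Remark 3:** The pooled beliefs are not conditional distributions of the state, so optimality cannot be used to bound their error. The proof instead follows two quantities: how little weight a belief gives to the true state, and how much it gives to distant states. The constants $\log Z_{i,n}$ enter their recursions with opposite signs and cancel in the sum.

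For the converse, a *protocol* is any rule under which, at each time, the agents observe, exchange arbitrary messages once with their neighbours, and output estimates. It may use full knowledge of the model and the network.

Consider a family of networks, of any sizes, that satisfy Assumptions 1 and 2 with common $d,L,c_0$ and have bounded observation dimensions. A choice of one protocol for each network and each $\sigma>0$ is *uniformly stable* if there are common constants $\eta,\nu<\infty$ and $\rho\in(0,1)$ such that

$$\mathsf E\|x_n-\hat x_{i,n}\|^2\le\eta\rho^n\max_j\|x_0-\bar x_j\|^2+\nu\sigma^2. \tag{6}$$

The bound must hold for all $i,n$, all deterministic initial states and guesses, and all zero-mean white Gaussian noises with covariances at most $\sigma^2I$, including singular ones. It is a global and robust form of the criterion used in [1].

**Theorem 2:** For such a family, the following are equivalent.

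1. Some choice of protocols is uniformly stable.
2. Assumption 3 holds with $b=0$ and common $k,\theta,\Gamma$.
3. The pooled filter with $\gamma=1$ is uniformly stable.
4. Some choice of protocols, in which each agent broadcasts one vector in $\mathbb R^d$ per sample, is uniformly stable.

In particular, on a single strongly connected network, the pooled filter is uniformly stable if and only if some centralised estimator is.

*Proof of Theorem 2:* Given in SM-3.

**Remark 4:** Theorem 2 makes the $k$-hop principle of [1] exact. Any finite $k$ suffices, whatever the growth rate of $f$. Conversely, achieving (6) with given $\eta$ and $\rho$ forces (3) for every $k$ with $8L^2\eta\rho^{k-1}\le1$. The protocol in statement 4 does not need $f$ to be invertible. Unlike (2), however, it needs the sensor models and weights within $\tau$ hops.

### 2.2. The Case of Approximate Federated Filtering

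Now let $\gamma=N$ and $\bar x_i=\bar x$ for all $i$. Let $x_0-\bar x$ and all $v_n,w_{i,n}$ be independent zero-mean Gaussian vectors with covariance $\sigma^2I$. Denote the exact centralised posterior by $p_n$ and its mean by $\hat x_n$. Following [1], the discrepancy $\boldsymbol\Delta_n$ stacks the vectors $\hat x_n-\hat x_{i,n}$.

**Theorem 3:** Under Assumptions 1–3,

$$\sup_n\mathsf E\|\boldsymbol\Delta_n\|^2\le K\sigma^2\|\mathbf C-\mathbf J\|^2,\qquad \sup_{i,n}\mathsf E\|p_{i,n}-p_n\|_{L^1}^2\le K\|\mathbf C-\mathbf J\|^2. \tag{7}$$

Here $K$ depends only on the parameters listed in Theorem 1, on $N$ and $b/\sigma$, and on the observation dimensions.

*Proof of Theorem 3:* Given in SM-4.

**Remark 5:** The order in (7) cannot be improved. For $d=1$ and $h_j(x)=x$, direct calculation gives $\mathsf E\|\boldsymbol\Delta_0\|^2=\big(\tfrac{N}{N+1}\big)^2\sigma^2\|\mathbf C-\mathbf J\|^2$.

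**Remark 6:** Theorems 1 and 3 do not use the zero pattern in Assumption 2. Making $r$ fusion rounds per sample replaces $\mathbf C$ by $\mathbf C^r$. If $\mathbf C$ is doubly stochastic and the network is strongly connected, then $\mathbf C^r\to\mathbf J$ geometrically, and its entries on the original links are bounded below uniformly in $r$. Hence $O(\log(1/\delta))$ rounds keep the root mean square discrepancy below $\delta$ at all times.

## 3. Examples

### 3.1. Averaging Estimates

The filter analysed in [1] averages estimates, so that

$$\hat x_{i,n}=\sum_jc_{ij}\Big[f(\hat x_{j,n-1})+G_{j,n}\big(y_{j,n}-h_j(f(\hat x_{j,n-1}))\big)\Big].$$

Take two agents with $c_{11}=c_{22}=3/4$, and let

$$f(x)=(2x^{(1)},4x^{(2)}),\qquad h_1(x)=2x^{(1)}-x^{(2)},\qquad h_2(x)=2x^{(1)}+x^{(2)}.$$

The state is observable by either agent alone. Let the state and noise be zero, and start from $\hat x_{1,0}=\epsilon(1,1)$ and $\hat x_{2,0}=\epsilon(1,-1)$. By induction, every innovation vanishes and $\hat x_{i,n}=2^n\hat x_{i,0}$, whatever the gains. With zero-mean noise and deterministic gains, the mean error diverges in the same way.

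Thus Theorem 1 of [1] needs further hypotheses, while the pooled filter is stable on this example. The mechanism is a coincidence of eigenvalue products, which Park and Martins [4] avoid by their choice of weights.

### 3.2. Non-Invertible Dynamics

Theorem 1 is false without invertibility. Take $d=1$, the bidirectional path $1$–$2$–$3$–$4$, and the intervals $U=[6,19/3]$ and $U'=[20/3,7]$. Choose Lipschitz maps as follows.

- The map $f$ is nonnegative, $f(0)=0$, and $f([3,\infty))\subset[6,7]$. It maps each of $U$ and $U'$ affinely onto $[6,7]$.
- The map $h_1$ vanishes on $\{0\}\cup U$ and equals $x$ on $U'$.
- The other sensors are $h_4(x)=x-h_1(x)$ and $h_2=h_3=0$.

Since $h_1(x)+h_4(x)=x$, Assumption 3 holds with $k=3$ and $b=0$.

Let the state and noise be zero, $\bar x_i=6$ and $\sigma\le1$. Run (2) without dividing by $Z_{i,n}$. This only rescales the beliefs, and gives functions $\tilde s_{i,n},\tilde p_{i,n}$ of mass at most one, with $\tilde p_{i,n}\le\sum_jc_{ij}\tilde s_{j,n}$.

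No neighbourhood contains both agents 1 and 4, so each pooled likelihood factor equals one on $U$ or on $U'$. For $x\in[6,7]$, the integral of $q(x-f(z))$ over either interval is at least $1/9$. By induction, $\tilde s_{i,n}\ge\frac13\,9^{-n}e^{-1/(2\sigma^2)}$ on $[6,7]$, and therefore

$$\int\tilde p_{i,n}\ge9^{-n-1}e^{-1/(2\sigma^2)}.$$

On the other hand, the largest mass that an agent places below $3$ starts below $e^{-9/(2\sigma^2)}$ and grows by at most this amount per step. Since $f\ge0$, it follows that

$$\int(3-z)_+\,\tilde p_{i,n}(z)\,dz\le4(n+1)e^{-9/(2\sigma^2)}.$$

Hence $\hat x_{i,n}\ge3-4(n+1)9^{n+1}e^{-4/\sigma^2}$. Letting $\sigma\to0$ and then $n\to\infty$ contradicts (5).

## 4. Conclusion

For bi-Lipschitz dynamics, one round of geometric belief fusion per sample is uniformly stable whenever any protocol is, and $k$-hop detectability is the exact condition. The discrepancy from the optimal filter is controlled for all time by the accuracy of fusion. The results on pooling concern additive noise and the exact recursion (2). Its particle and Gaussian approximations are not covered, and the constants have not been optimised.

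## Supplementary Material

The letter $K$ denotes a positive constant that may change between occurrences. It depends only on the parameters allowed in the statement being proved. Numbered constants are fixed.

### SM-1: Proof of Lemma 1

Choose $r\ge1$ with $L^{2k}\theta^r\le1/8$, and put $\tau=(r+1)k$. Apply (3) on $r$ consecutive windows and the Lipschitz bound on the last one. This gives

$$\|\xi_\tau-\xi'_\tau\|^2\le L^{2k}\Big(\theta^r\|\xi_0-\xi_0'\|^2+rb^2+\Gamma\sum_{t<rk}\sum_{j\in\mathcal N_i^k}\|h_j(\xi_t)-h_j(\xi_t')\|^2\Big).$$

For $t<rk$ and $j\in\mathcal N_i^k$, a path from $j$ to $i$ can be padded with self-loops to length $\tau-t$. Therefore $[\mathbf C^{\tau-t}]_{ij}\ge c_0^\tau$, and (4) follows. ∎

### SM-2: Proof of Theorem 1

Balancing an accumulated cost against detectability has a precedent in the analysis of centralised full information estimation [10]. Here the balance is made along a random path through the network.

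Dividing states, observations and $b$ by $\sigma$ preserves the other constants in the assumptions, so take $\sigma=1$. Fix a realisation of the initial state and the noise, and define

$$e_n(x)=\|x-x_n\|,\qquad\varepsilon_j=\|x_0-\bar x_j\|^2,\qquad\omega_{j,n}=1+b^2+\|v_n\|^2+\|w_{j,n}\|^2,$$

$$u_{i,n}=-\log s_{i,n},\qquad\ell_{i,n}=-\log Z_{i,n}.$$

Since $q\le1$, one has $u_{i,n}\ge0$. The arithmetic–geometric mean inequality gives $Z_{i,n}p_{i,n}\le\sum_jc_{ij}s_{j,n}$. Hence $\ell_{i,n}\ge0$ and, by induction, all beliefs are positive and have finite moments of every order. By Jensen's inequality, each $u_{i,n}$ grows at most quadratically.

For a constant $\kappa>0$ chosen in Step 3, put

$$a_{i,n}=\int u_{i,n}(x)\,q(x-x_n)\,dx,\qquad\beta_{i,n}=\sup_x\big(\kappa e_n(x)^2-u_{i,n}(x)\big)_+ .$$

Also put

$$\boldsymbol\Lambda_n=\sum_{t=1}^{\min(n,\tau)}\mathbf C^{t-1}\boldsymbol\ell_{n-t},\qquad\boldsymbol\Omega_n=\mathbf 1+\sum_{t=1}^{\min(n,\tau)}\mathbf C^t\boldsymbol\omega_{n-t},\qquad n_-=\max(n-\tau,0).$$

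*Step 1: Weight near the true state.* Insert the factor $q(z-x_n)\le1$ in the prediction integral and apply Jensen's inequality. With $z$ drawn from $q(\cdot-x_n)$, this gives

$$u_{i,n+1}(x)+\ell_{i,n}\le K+\mathbb E\Big[\tfrac12\|x-f(z)\|^2+\sum_jc_{ij}(u_{j,n}+g_{j,n})(z)\Big].$$

Average over $x$ drawn from $q(\cdot-x_{n+1})$. The Lipschitz bounds yield

$$\mathbf a_{n+1}+\boldsymbol\ell_n\le\mathbf C\mathbf a_n+K\mathbf C\boldsymbol\omega_n, \tag{8}$$

and iteration gives

$$\mathbf a_n+\boldsymbol\Lambda_n\le\mathbf C^{n-n_-}\mathbf a_{n_-}+K\boldsymbol\Omega_n. \tag{9}$$

*Step 2: A backward chain.* Define the probability kernel

$$B_{i,m}(x,z)=\frac{q(x-f(z))\,p_{i,m}(z)}{s_{i,m+1}(x)}.$$

Let $(I_m,X_m)$ be the Markov chain, running backwards in time, that moves from $(i,x)$ at time $m+1$ to $(j,z)$ at time $m$ with law $c_{ij}B_{i,m}(x,z)\,dz$. Its agent component is itself a Markov chain with matrix $\mathbf C$.

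Taking logarithms in the definition of $B_{i,m}$ gives

$$\sum_jc_{ij}(u_{j,m}+g_{j,m})(z)+\tfrac14\|x-f(z)\|^2=u_{i,m+1}(x)+\ell_{i,m}+\log\frac{e^{-\|x-f(z)\|^2/4}}{(2\pi)^{d/2}B_{i,m}(x,z)}.$$

Integrate against $B_{i,m}(x,\cdot)$. By Jensen's inequality, the last term contributes at most $\log\int e^{-\|x-f(z)\|^2/4}dz$. This is at most $K$, because $\|x-f(z)\|\ge\|f^{-1}(x)-z\|/L$. Thus one step from $(i,x)$ satisfies

$$\mathbb E\Big[(u_{I_m,m}+g_{I_m,m})(X_m)+\tfrac14\|x-f(X_m)\|^2\Big]\le u_{i,m+1}(x)+\ell_{i,m}+K. \tag{10}$$

Now start from $(I_n,X_n)=(i,x)$ and define

$$S=\sum_{m=n_-}^{n-1}\mathbb E\Big[g_{I_m,m}(X_m)+\tfrac14\|X_{m+1}-f(X_m)\|^2\Big].$$

Iterating (10), in which all terms are nonnegative, gives

$$\mathbb E\,u_{I_{n_-},n_-}(X_{n_-})+S\le u_{i,n}(x)+\Lambda_{i,n}+K. \tag{11}$$

*Step 3: Detectability.* For $n_-\le m\le n$, put $\xi_m=f^{m-n}(x)$ and $\xi'_m=f^{m-n}(x_n)$. These trajectories do not depend on the path of the chain. Since

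$$\|X_m-\xi_m\|\le L\|f(X_m)-X_{m+1}\|+L\|X_{m+1}-\xi_{m+1}\|,$$

one has $\mathbb E\|X_m-\xi_m\|^2\le KS$. In the same way, $\|x_m-\xi_m'\|^2\le K\Omega_{i,n}$. Furthermore,

$$\|h_j(\xi_m)-h_j(\xi'_m)\|\le L\|\xi_m-X_m\|+\|h_j(X_m)-y_{j,m}\|+\|w_{j,m}\|+L\|x_m-\xi'_m\|.$$

Set $j=I_m$, square, and take expectations. For $m<n$, this gives

$$\sum_j[\mathbf C^{n-m}]_{ij}\|h_j(\xi_m)-h_j(\xi'_m)\|^2\le K(S+\Omega_{i,n}).$$

If $n\ge\tau$, the preceding bounds also give

$$\|\xi_{n-\tau}-\xi'_{n-\tau}\|^2\le4\,\mathbb E\,e_{n-\tau}(X_{n-\tau})^2+K(S+\Omega_{i,n}).$$

Substitution in (4) yields

$$e_n(x)^2\le\tfrac12\mathbb E\,e_{n-\tau}(X_{n-\tau})^2+K_0(S+\Omega_{i,n}). \tag{12}$$

If $n<\tau$, use instead the Lipschitz bound on $f$ and $u_{j,0}(z)\ge\frac12\|z-\bar x_j\|^2$. After enlarging $K_0$, they give

$$e_n(x)^2\le K_0\big(\mathbb E\,u_{I_0,0}(X_0)+S+\Omega_{i,n}+[\mathbf C^n\boldsymbol\varepsilon]_i\big). \tag{13}$$

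Fix $\kappa=1/K_0$. For $n\ge\tau$, (11) and (12) imply

$$\mathbb E\big[(u_{I_{n-\tau},n-\tau}-\tfrac\kappa2e_{n-\tau}^2)(X_{n-\tau})\big]\le u_{i,n}(x)-\kappa e_n(x)^2+\Lambda_{i,n}+K\Omega_{i,n}. \tag{14}$$

Because $u\ge u/2\ge(\kappa e^2-\beta)/2$, the left side is at least $-\frac12[\mathbf C^\tau\boldsymbol\beta_{n-\tau}]_i$. As $x$ is arbitrary,

$$\boldsymbol\beta_n\le\tfrac12\mathbf C^\tau\boldsymbol\beta_{n-\tau}+\boldsymbol\Lambda_n+K\boldsymbol\Omega_n,\qquad n\ge\tau. \tag{15}$$

For $n<\tau$, (11) and (13) give

$$\boldsymbol\beta_n\le\mathbf C^n\boldsymbol\varepsilon+\boldsymbol\Lambda_n+K\boldsymbol\Omega_n. \tag{16}$$

In particular, every $\beta_{i,n}$ is finite.

*Step 4: Tails control the weight near the true state.* If a probability density satisfies $p\le\exp(M-\kappa e_n^2)$ with $M\ge0$, then

$$\int e_n^2\,p\le K(1+M),\qquad\int e_n^4\,p\le K(1+M)^2. \tag{17}$$

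To see this, split each integral at $\kappa e_n^2=2M$. Outside that ball, $p\le\exp(-\kappa e_n^2/2)$.

The density $s_{i,n}$ is the law of a vector $Y$ plus an independent standard Gaussian. Here $Y=f(z)$ with $z$ drawn from $p_{i,n-1}$, or $Y=\bar x_i$ if $n=0$. Apply (17) to $s_{i,n}$, and then apply Jensen's inequality to $s_{i,n}(x)=\mathbb E\,q(x-Y)$. This gives

$$\mathbb E\|Y-x_n\|^2\le K(1+\beta_{i,n}),\qquad u_{i,n}(x)\le e_n(x)^2+K(1+\beta_{i,n}). \tag{18}$$

Consequently, $a_{i,n}\le K_1(1+\beta_{i,n})$.

*Step 5: Contraction.* Put $\mathbf V_n=\mathbf a_n+\boldsymbol\beta_n$ and $\lambda=1-1/(2K_1+2)$. Step 4 gives $\mathbf a_n+\frac12\boldsymbol\beta_n\le\lambda\mathbf V_n+\frac12\mathbf 1$. On adding (9) and (15), the term $\boldsymbol\Lambda_n$ cancels, and

$$\mathbf V_n\le\lambda\mathbf C^\tau\mathbf V_{n-\tau}+K\boldsymbol\Omega_n,\qquad n\ge\tau.$$

For $n<\tau$, add (9) and (16), and use $a_{j,0}\le K(1+\varepsilon_j)$, to obtain $\mathbf V_n\le K(\mathbf C^n\boldsymbol\varepsilon+\boldsymbol\Omega_n)$. With $\rho=\lambda^{1/\tau}$, iteration gives

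$$\mathbf V_n\le K\Big(\mathbf 1+\rho^n\mathbf C^n\boldsymbol\varepsilon+\sum_{t=1}^n\rho^t\mathbf C^t\boldsymbol\omega_{n-t}\Big). \tag{19}$$

Finally, (2) and (8) give

$$p_{i,n}\le\exp\big(\ell_{i,n}+[\mathbf C\boldsymbol\beta_n]_i-\kappa e_n^2\big)\le\exp\big([\mathbf C\mathbf V_n+K\mathbf C\boldsymbol\omega_n]_i-\kappa e_n^2\big). \tag{20}$$

Apply (17), insert (19), and take the expectation $\mathsf E$. Every power of $\mathbf C$ is row-stochastic, so the second inequality in (5) follows. The first is Jensen's inequality. ∎

### SM-3: Proof of Theorem 2

Theorem 1 gives $2\Rightarrow3$. Each of statements 3 and 4 implies statement 1.

*Proof that $1\Rightarrow2$.* This is Le Cam's two-point argument. Fix $i,n,\xi_0,\xi_0'$. Let all guesses equal $\xi_0$, let $v\equiv0$, and let the observation noises be independent with covariance $\sigma^2I$.

The estimate $\hat x_{i,n}$ can use only the observations $y_{j,t}$ with $t\le n$ and $j\in\mathcal N_i^{n+1}$. Under $x_0=\xi_0$ and $x_0=\xi_0'$, these have Gaussian laws whose means are a distance $D$ apart, where

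$$D^2=\sum_{t\le n}\sum_{j\in\mathcal N_i^{n+1}}\|h_j(\xi_t)-h_j(\xi_t')\|^2 .$$

For $\sigma>D$, their Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, the minimum of their densities has mass at least $1/2$. Integrate

$$\|\hat x_{i,n}-\xi_n\|^2+\|\hat x_{i,n}-\xi_n'\|^2\ge\tfrac12\|\xi_n-\xi_n'\|^2$$

against that minimum, and use (6) under each hypothesis. The result is

$$\tfrac14\|\xi_n-\xi'_n\|^2\le\eta\rho^n\|\xi_0-\xi_0'\|^2+2\nu\sigma^2 .$$

Let $\sigma\downarrow D$ and apply $f$ once more. If $8L^2\eta\rho^n\le1$, then (3) holds with $k=n+1$, $\theta=1/2$, $\Gamma=8L^2\nu$ and $b=0$.

*Proof that $2\Rightarrow4$.* To *fit* a continuous map $\Psi$ to a vector $Y$ means to take the first $z$, in a fixed enumeration of $\mathbb Q^d$, that minimises $\|\Psi(z)-Y\|^2$ to within $\sigma^2$. Then, for every $x$,

$$\|\Psi(z)-\Psi(x)\|^2\le4\|Y-\Psi(x)\|^2+2\sigma^2. \tag{21}$$

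Starting with empty maps $\Psi_{i,0}$, define

$$\Phi_{j,t}=(\Psi_{j,t},\,h_j\circ f^t),\qquad\Psi_{i,t+1}=\big(\sqrt{c_{ij}}\,\Phi_{j,t}\big)_{j\in\mathcal N_i}.$$

The double sum in (4) equals $\|\Psi_{i,\tau}(\xi_0)-\Psi_{i,\tau}(\xi'_0)\|^2$.

Divide time into blocks of length $\tau$. At the start $n$ of a block, agent $i$ holds a guess $\bar z_i$ of $x_n$, initially $\bar x_i$, and an empty vector $Y_{i,0}$. At time $n+t$, for $0\le t<\tau$, it does the following.

- It outputs $f^t(\bar z_i)$.
- It fits $\Phi_{i,t}$ to $(Y_{i,t},y_{i,n+t})$ and broadcasts the result $\phi_i\in\mathbb R^d$.
- It sets $Y_{i,t+1}=\big(\sqrt{c_{ij}}\,\Phi_{j,t}(\phi_j)\big)_{j\in\mathcal N_i}$.

Since $\mathsf E\|y_{j,n+t}-h_j(f^t(x_n))\|^2\le K\sigma^2$, induction with (21) gives $\mathsf E\|Y_{i,\tau}-\Psi_{i,\tau}(x_n)\|^2\le K\sigma^2$.

At the end of the block, the agent fits $z\mapsto\big(z/\sqrt8,\sqrt{\Gamma'}\,\Psi_{i,\tau}(z)\big)$ to $\big(\bar z_i/\sqrt8,\sqrt{\Gamma'}\,Y_{i,\tau}\big)$. Its next guess is $f^\tau(z)$. By (4) and (21),

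$$\mathsf E\|f^\tau(z)-f^\tau(x_n)\|^2\le\tfrac12\mathsf E\|\bar z_i-x_n\|^2+K\sigma^2 .$$

Also, $\mathsf E\|f^\tau(x_n)-x_{n+\tau}\|^2\le K\sigma^2$. The mean square error of the guess therefore contracts by the factor $3/4$ per block, up to $K\sigma^2$. The Lipschitz bound within each block then gives (6).

*The last assertion.* A centralised estimator is a protocol for one agent holding all sensors. If it is uniformly stable, then $1\Rightarrow2$ gives (3) with the sum over all agents. Iterating until $k$ exceeds the diameter gives statement 2 for the network. Conversely, a centralised estimator can simulate the pooled filter. ∎

### SM-4: Proof of Theorem 3

The filter is differentiated with respect to its weights, and the derivative is bounded by coupling two backward chains. The coupling uses drift and minorisation, as in Harris' theorem [11]. Minorisation on data-dependent sets was used for centralised filters in [12].

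Take $\sigma=1$. For $\alpha\in[0,1]$, run (2) with the matrix $\mathbf J+\alpha(\mathbf C-\mathbf J)$, whose entries are again written $c_{ij}$. At $\alpha=0$, every agent holds $p_n$. All these matrices have weights at least $\min(c_0,1/N)$ on the original links, so SM-2 applies uniformly in $\alpha$. Put

$$\chi_{-1}=1+\|x_0-\bar x\|^2,\qquad\chi_m=\max_j\omega_{j,m},\qquad R_m=\sum_{t=0}^{m+1}\rho^t\chi_{m-t}.$$

Then $R_m\ge1$ and $R_{m-1}\le R_m/\rho$. By (8) and (19), each of $\beta_{i,m},\ell_{i,m},\Lambda_{i,m},\Omega_{i,m}$ is at most $KR_m$.

*Step 1: Drift and minorisation.* Define

$$W_m(j,x)=u_{j,m}(x)-\tfrac\kappa2e_m(x)^2+K_2R_m .$$

For $K_2$ large enough, the definition of $\beta$ and (18) give

$$\tfrac\kappa2e_m^2+R_m\le W_m\le K(e_m^2+R_m). \tag{22}$$

Consider the backward chain started from $(j,x)$ at time $m$. By (10), (14) and (22), there is a constant $\lambda_1\in(0,1)$ such that

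$$\mathbb E\,W_{m-1}\le KW_m(j,x),\qquad\mathbb E\,W_{m-\tau}\le\lambda_1W_m(j,x)+KR_m. \tag{23}$$

Here $W$ on the left is evaluated along the chain, and the time indices are assumed nonnegative.

Since $s_{j,m}\le1$,

$$B_{j,m-1}(x,z)\ge(2\pi)^{-d/2}\exp\big(-e_m(x)^2-\|x_m-f(z)\|^2\big)\,p_{j,m-1}(z).$$

Jensen's inequality, (18) and (22) therefore give

$$\int\min\{B_{j,m-1}(x,z),B_{j,m-1}(x',z)\}\,dz\ge e^{-K_3(W_m(j,x)+W_m(j,x'))}. \tag{24}$$

*Step 2: The derivative.* Let a dot denote $\partial/\partial\alpha$, and put

$$\psi_{i,m}=\sum_j\dot c_{ij}(u_{j,m}+g_{j,m}),\qquad D_{i,m}=\psi_{i,m}+\sum_jc_{ij}\dot u_{j,m},\qquad\bar D_{i,m}=\int D_{i,m}\,p_{i,m}.$$

Then $\dot u_{i,0}=0$, and differentiation of (2) gives

$$\dot p_{i,m}=-p_{i,m}(D_{i,m}-\bar D_{i,m}),\qquad\dot u_{i,m+1}(x)=\int B_{i,m}(x,z)D_{i,m}(z)\,dz-\bar D_{i,m}. \tag{25}$$

Differentiation under the integrals is justified by induction on $m$. Uniformly in $\alpha$, the densities have Gaussian tails by (20), and $u_{j,m}$ grows at most quadratically by (18). Quadratic growth of $\dot u_{j,m}$ passes to the next time through (22), (23) and (25).

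Fix $i,n$. Run two backward chains from $X_n=z$ and $X_n'=z'$, with a common agent component starting from $I_{n+1}=i$. At each step, couple their state transitions maximally, and draw the next agent independently. Once the states agree, they remain equal.

Unroll (25). The terms $\bar D$ depend only on the agent and the time, so they cancel between the two chains. This leaves

$$D_{i,n}(z)-D_{i,n}(z')=\sum_{m=0}^n\mathbb E\big[\psi_{I_{m+1},m}(X_m)-\psi_{I_{m+1},m}(X'_m)\big].$$

Let $\mathbb E^*$ denote integration over the coupled chains when $(z,z')$ has the finite, unnormalised density $(1+e_n(z))\,p_{i,n}(z)\,p_{i,n}(z')$. Define

$$\pi_m=\mathbb E^*1_{\{X_m\ne X_m'\}},\qquad F_m=\mathbb E^*\Big[1_{\{X_m\ne X_m'\}}\big(W_m(I_m,X_m)+W_m(I_m,X_m')\big)\Big].$$

By (18) and (22), $|\psi_{l,m}(x)|\le K\|\mathbf C-\mathbf J\|\,W_m(j,x)$ for all agents $l,j$. Hence

$$\int(1+e_n)|\dot p_{i,n}|\le K\|\mathbf C-\mathbf J\|\sum_{m=0}^nF_m. \tag{26}$$

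*Step 3: Decay of $F_m$.* From (23),

$$F_{m-1}\le KF_m,\qquad F_{m-\tau}\le\lambda_1F_m+K_4R_m\pi_m. \tag{27}$$

For $Q>0$, Markov's inequality shows that the unequal pairs whose two values of $W_m$ sum to at most $2Q$ have mass at least $\pi_m-F_m/(2Q)$. Thus (24) gives

$$\pi_{m-\tau}\le(1-\delta)\pi_m+\frac{\delta F_m}{2Q}\qquad\text{for }0\le\delta\le e^{-2K_3Q}. \tag{28}$$

By (17) and (20), one can choose $A_0=Q_0=KR_n\ge1$ so that $\pi_n\le A_0$ and $F_n\le Q_0A_0$. Put $\lambda_2=(1+\lambda_1)/2$ and assume $K_4\ge1$. Choose $K_5\ge2K_3$ with $\lambda_1\le\lambda_2(1-e^{-K_5}/2)$. For as long as $r\tau\le n$, define

$$\delta_r=e^{-K_5Q_r},\qquad A_{r+1}=(1-\delta_r/2)A_r,\qquad Q_{r+1}=\lambda_2Q_r+2K_4R_{n-r\tau}.$$

All $Q_r$ are at least one. Induction using (27) and (28) gives

$$\pi_{n-r\tau}\le A_r,\qquad F_{n-r\tau}\le Q_rA_r .$$

For $r\ge1$, let $Y_r=r^{-1}\sum_{t<r}R_{n-t\tau}$. The recursion for $Q_r$ gives $\sum_{t\le r}Q_t\le KrY_r$. By convexity, $\sum_{t<r}\delta_t\ge re^{-KY_r}$. Therefore,

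$$F_{n-r\tau}\le K(rY_r)^2\exp\big(-\tfrac r2e^{-KY_r}\big)=:H_r. \tag{29}$$

Set $H_0=Q_0A_0$. None of the $H_r$ depends on $\alpha$.

*Step 4: Averaging over the noise.* The variables $\chi_m$ are independent, and $\mathsf E\,e^{\vartheta\chi_m}\le K$ for some constant $\vartheta>0$. The quantity $(1-\rho)rY_r$ is a linear combination of them, with coefficients in $[0,1]$ whose sum is at most $r$. Independence and Jensen's inequality give

$$\mathsf E\,e^{\vartheta(1-\rho)rY_r}\le K^r .$$

It follows that $\mathsf E\,Y_r^8\le K$, and that $Y_r$ exceeds a suitable constant $Y_*$ with probability at most $e^{-r}$. Split (29) according to whether $Y_r\le Y_*$, and apply the Cauchy–Schwarz inequality on the other event. This gives

$$\mathsf E\,H_r^2\le Kr^4e^{-r/K},\qquad r\ge1 .$$

Also $\mathsf E\,H_0^2\le K$. By Minkowski's inequality, $\mathsf E(\sum_rH_r)^2\le K$, uniformly in $n$.

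The first bound in (27) gives $\sum_mF_m\le K\sum_rH_r$. Integrating (26) over $\alpha\in[0,1]$ now yields

$$\mathsf E\Big(\int(1+e_n)\,|p_{i,n}-p_n|\Big)^2\le K\|\mathbf C-\mathbf J\|^2 .$$

Since $\hat x_{i,n}-\hat x_n=\int(z-x_n)(p_{i,n}-p_n)(z)\,dz$, both bounds in (7) follow on restoring $\sigma$. ∎
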